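# How Many Periods Can a Group Chat Have?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cook, Kenthapadi and Mishra call a hashtag a well-behaved group chat when it has evenly spaced meetings, each busy compared with the traffic between meetings. We ask for how many different periods a single hashtag can have this property. Let $R$ bound the size of the largest meeting plus the average traffic between meetings, in units of the smallest meeting. Suppose that meetings occupy at most a $1/(R\log^2R)$ fraction of a period, and count schedules with the same number of meetings once. We prove that for large $R$ the maximum number of periods is

$$R\,\log R\cdot e^{-2\sqrt{\log\log R}}\cdot(\log\log R)^{O(1)}.$$

The proof determines, to the same precision, how much the multiples of $n$ integers of comparable size can overlap. It also gives $n$ arithmetic progressions of length $n$ with distinct differences whose union has at most $n^2/(\log n)^{1-o(1)}$ elements. The earlier construction, the multiplication table, has exponent $0.086\ldots$ in place of $1$.

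**Categories and Subject Descriptors:** G.2.1 [Discrete Mathematics]: Combinatorics; H.2.8 [Information Systems]: Data Mining

**Keywords:** Group chats, Periodicity, Sets of multiples

## 1. INTRODUCTION

A group that meets under a hashtag need not register its schedule anywhere, so an observer has to infer the schedule from the times of the tweets. Cook, Kenthapadi and Mishra [3] formalized the pattern to look for as a *well-behaved group chat*. They showed, under further assumptions, that a version of their algorithm recovers the period when the chat accounts for most uses of the hashtag.

They also pointed out a case that their method finds hard: a chat whose hashtag is widely used for other purposes. Here the chat may produce only about a $1/R$ fraction of the tweets, and the remaining tweets may support other schedules. A method that must not miss the chat then has to return a list of periods. How long can that list be forced to be?

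The natural guess is about $R$, since that many separate chats can share a hashtag. However, schedules with different periods can share meetings. Any two of them share only part of their meetings, but in a large family almost every meeting might be shared many times. We have not seen this question studied, and we answer it for short meetings and large $R$.

**Contributions:** We first reduce the question to an extremal problem. Given a set $D$ of $n$ positive integers, let $M(D)$ be the mean, over all positive integers $x$, of the largest element of $D$ that divides $x$ (zero if there is none). Up to constants, a timeline can have $n$ periods with short meetings when $M(D)$ can be as small as $R$.

Next, we prove that the least possible value of $M(D)$ is

$$\frac{n}{\log n}\;e^{2\sqrt{\log\log n}}\,(\log\log n)^{O(1)}.$$

The construction uses integers whose prime factors can be exchanged at many scales. The lower bound holds for every set $D$, however large its elements, and uses a tool from the theory of distance oracles. Together they show that the natural guess is wrong by almost a full logarithm, and they identify the correction to that logarithm.

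Finally, we give consequences for sets of multiples and for unions of arithmetic progressions.

## 2. RELATED WORK

**Periods of group chats:** The detector in [3] multiplies a Fourier coefficient by an autocorrelation, adapting the method of Vlachos, Yu and Castelli [14]. Its guarantee [3, Theorem 5.2] concerns a single period. The hypotheses force the average traffic between meetings to be less than one seventh of the smallest meeting. We use the same parameters in the opposite regime.

**Sets of multiples:** Besicovitch [1] discovered that the integers with a divisor in $(N,2N]$ can have arbitrarily small density. Following Erdős [4] and others, Ford [5] proved that this density has order $(\log N)^{-\kappa}(\log\log N)^{-3/2}$, where $\kappa=0.086\ldots$. See [8, 9] for background. Through our reduction, Ford's theorem gives timelines with $R(\log R)^{\kappa+o(1)}$ periods. We optimize over the set of divisors, which raises the exponent to $1$. A growth rate of a similar shape to our correction factor occurs in a different extremal problem, on least common multiples, solved by Tao [12].

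**Unions of progressions:** The closest extremal problem that we know is due to Gilboa and Pinchasi [6]. They prove that $n$ progressions of length $n$ with distinct differences cover at least $c(\varepsilon)n^{2-\varepsilon}$ points. Their upper bound is the multiplication table, of size $n^2/(\log n)^{\kappa+o(1)}$. Corollary 5.5 improves that upper bound.

**Techniques:** Lemma A.4 adapts the pivots of Thorup and Zwick [13], using the random order and random radius of [2, 11]. Lemma A.2 is a standard mean-value argument [9]. Moment methods for finding divisors in short intervals, with primes grouped by scale, go back to work such as [5, 10].

## 3. PRELIMINARIES

A *timeline* is a finite multiset of tweet times. We place the first tweet at time $0$ and call the time of the last one $T$.

**DEFINITION 3.1.** *A* schedule *with period $\tau$ and duration $l<\tau$ consists of meetings $[t_0+j\tau,\ t_0+j\tau+l]$ for $j=0,\dots,h$, where $h\ge1$. It* fits *a timeline if every meeting contains a tweet and no tweet precedes the first meeting or follows the last. In that case put*

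$$\eta=n_{\max}/n_{\min},\qquad \rho=n_-/n_{\min},$$

*where $n_{\min}$ and $n_{\max}$ are the least and greatest numbers of tweets in a meeting, and $n_-$ is the average number between consecutive meetings.*

These are the parameters of [3]. The rate condition for a well-behaved group chat with threshold $\gamma$ [3, Definition 5.1] reads $1+\rho\le1/\gamma$. The cohesion condition does not affect our question. Our upper bound does not use it. In our construction it can be met by replacing every tweet with a fixed batch of messages among the same users, which leaves $\eta$ and $\rho$ unchanged.

The first meeting of a fitting schedule contains $0$ and the last contains $T$. By convexity,

$$\text{meeting } j \text{ contains the time } jT/h. \tag{1}$$

In particular $|\tau-T/h|\le l/h$. Two fitting schedules with the same $h$ overlap meeting by meeting, so we count them once.

**DEFINITION 3.2.** *The number $T/h$ is an* $R$-period *of a timeline if some fitting schedule with $h+1$ meetings satisfies*

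$$\eta+\rho\le R\qquad\text{and}\qquad l/\tau\le 1/(R\log^2R).$$

*Let $\mathrm{Per}(R)$ be the supremum, over all timelines, of the number of $R$-periods.*

Some bound on $l/\tau$ is necessary. Suppose that $l/\tau=2/R$ were allowed, and put one tweet at each integer in $[0,T]$. For every fixed $h$, the schedule with $t_0=0$ and $h\tau+l=T$ has $\eta+\rho\to R/2$ as $T\to\infty$. The number of periods would then be unbounded.

### 3.1 Notation

Logarithms are natural. The symbols $O$, $\ll$ and $\gg$ hide absolute constants. Write

$$G(x)=e^{2\sqrt{\log\log x}}/\log x.$$

Let $D$ be a finite set of positive integers and let $d\in D$. A positive integer $b$ is *free at $d$* if $d$ is the largest element of $D$ dividing $db$. Every divisor of a free integer is free. Freeness is periodic modulo the least common multiple of $D$, so the integers free at $d$ have a density $\sigma(d)$. Define

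$$M(D)=\sum_{d\in D}\sigma(d),\qquad M_X(D)=\frac1X\sum_{d\in D}\#\{b\le X: b\text{ is free at }d\}.$$

The integers whose largest divisor in $D$ is $d$ have density $\sigma(d)/d$. Thus $M(D)$ is the mean value described in §1.

Given a parameter $L$, let $P_j$ be the set of primes with $e^{L-j}<\log p\le e^{L-j+1}$, for $j\ge1$. These primes have *depth* $j$. The depth of a product of such primes is the sum of their depths. We use Mertens' estimates, and the prime number theorem in the form

$$\sum_{p\le x}\frac1p=\log\log x+c_0+O\big(e^{-c\sqrt{\log x}}\big),\qquad c>0. \tag{2}$$

## 4. COUNTING THE PERIODS OF A TIMELINE

Our main result determines $\mathrm{Per}(R)$ up to a power of $\log\log R$.

**THEOREM 4.1.** *For all sufficiently large $R$,*

$$(\log\log R)^{-16}\ \le\ \frac{\mathrm{Per}(R)}{R\,\log R\cdot e^{-2\sqrt{\log\log R}}}\ \le\ (\log\log R)^{16}.$$

*The lower bound holds even if all schedules must have $\eta=1$ and periods within a factor of two of each other.*

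**Note 1.** Take $R=1/\gamma$ with $\gamma$ small. One hashtag can then be a well-behaved group chat, with perfectly even attendance, for $\gamma^{-1}(\log\gamma^{-1})^{1-o(1)}$ periods at once. Since these periods lie within a factor of two, discarding multiples of a base period does not remove the ambiguity.

**Note 2.** The following heuristic explains the correction factor. In a set of about $\exp(e^L)$ integers, each element has room for about $e^j$ variable prime factors of depth $j$. Given a multiplier $m$, we can look for another divisor of $dm$ in the set by exchanging the primes of $m$ for primes of $d$ of the same depths. If $m$ has depth $H$, there are about $e^H$ exchanges, and each gives a number of the right size with probability roughly $e^{-L}$. So $m$ should stay free until its depth reaches $L$. The reciprocals of such $m$ sum to roughly $\sum_kL^k/k!^2=e^{2\sqrt L+O(\log L)}$.

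## 5. THEORETICAL ANALYSIS

Theorem 4.1 rests on two results about integers.

**THEOREM 5.1.** *For all sufficiently large $n$, every set $D$ of $n$ positive integers satisfies $M(D)\ge nG(n)(\log\log n)^{-15}$.*

**THEOREM 5.2.** *For all sufficiently large $n$, there is a set $D$ of $n$ positive integers, contained in some interval $[N,2N]$, with $M(D)\le nG(n)(\log\log n)^{15}$. The same statement holds with $M_n$ in place of $M$.*

Their proofs are in Appendices A and B. Below we use the fact that $G(n)$ and $G(R)$ are within a constant factor when $R\le n\le R\log R$.

### 5.1 No timeline has more periods

**LEMMA 5.3.** *Let $R$ be large. Suppose that a timeline has $R$-periods $T/h$ for all $h$ in a set $H$ of size $n\le R\log R$. Let $Q=\operatorname{lcm}H$ and $D=\{Q/h:h\in H\}$. Then $M(D)\le10R$.*

PROOF. Put $\delta=1/(R\log^2R)$ and fix a schedule for each $h\in H$. Since $T\ge h\tau-l\ge h\tau/2$, its duration is at most $2\delta T/h$. If the timeline has $\alpha$ tweets, then $\alpha\le(h+1)n_{\max}+hn_-\le2hRn_{\min}$. So each meeting of this schedule contains at least $\alpha/(2hR)$ tweets.

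Call meeting $j\in\{1,\dots,h\}$ of schedule $h$ *new* if $j/h$ is not a multiple of $1/h'$ for any smaller $h'\in H$. This says exactly that $j$ is free at $Q/h$. The condition is periodic modulo $h$, so there are $\sigma(Q/h)\,h$ new meetings.

Suppose that a new meeting $j$ of schedule $h$ intersects meeting $j'$ of a schedule $h'<h$. By (1),

$$0<|j/h-j'/h'|\le4\delta/h'.$$

Hence $jh'-j'h$ is a nonzero multiple of $g=\gcd(h,h')$ of absolute value at most $4\delta h$. There are at most $8\delta h/g$ such values, and each determines $j$ modulo $h/g$. So each $h'$ affects at most $8\delta h$ new meetings of schedule $h$.

Discard all affected meetings. The remaining new meetings of all schedules are pairwise disjoint, so

$$\alpha\ge\sum_{h\in H}\big(\sigma(Q/h)-8\delta n\big)h\cdot\frac{\alpha}{2hR}.$$

This gives $M(D)\le2R+8\delta n^2\le10R$. □

To prove the upper bound in Theorem 4.1, let $n$ be the smaller of $\lfloor R\log R\rfloor$ and the number of $R$-periods. We may assume $n\ge R$. Lemma 5.3 and Theorem 5.1 give $n\ll R(\log\log R)^{15}/G(R)$. This is $o(R\log R)$, so $n$ is the full number of $R$-periods, and the bound follows.

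### 5.2 Some timeline has that many periods

Let $n=\lceil R(\log\log R)^{-16}/G(R)\rceil$. For large $R$, Theorem 5.2 provides a set $D\subseteq[N,2N]$ of size $n$ with $M(D)\le R/2$. Let $Q=\operatorname{lcm}D$. Put one tweet at each integer in $[0,Q]$ that is divisible by an element of $D$. The number $\alpha$ of tweets satisfies

$$\alpha-1=Q\sum_{d\in D}\sigma(d)/d\le QM(D)/N.$$

For each $d\in D$, take the schedule with $t_0=0$, $\tau=d$, $h=Q/d$ and a sufficiently small duration $l>0$. Every meeting contains exactly one tweet. So $\eta=1$ and

$$\eta+\rho=1+\frac{\alpha-h-1}{h}=\frac{d(\alpha-1)}{Q}\le2M(D)\le R.$$

All $n$ elements of $D$ are therefore $R$-periods. This completes the proof of Theorem 4.1. □

### 5.3 Consequences for progressions

**COROLLARY 5.4.** *For large $n$, the infimum, over all $N$ and all sets $D$ of $n$ integers in $[N,2N]$, of*

$$\frac{\text{density of the integers with a divisor in }D}{\sum_{d\in D}1/d}$$

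*is $G(n)(\log\log n)^{O(1)}$.*

PROOF. The numerator is $\sum_d\sigma(d)/d$, so the ratio is within a factor of two of $M(D)/n$. Apply Theorems 5.1 and 5.2. □

A theorem of Rogers [7, pp. 242–244] states that, for given moduli, a union of one residue class per modulus has least density when all residues are zero. So Corollary 5.4 is unchanged if arbitrary residue classes are allowed.

**COROLLARY 5.5.** *For large $n$, there are $n$ arithmetic progressions of length $n$ with distinct differences whose union has at most $n^2G(n)(\log\log n)^{15}$ elements.*

PROOF. Take $D$ from the second statement of Theorem 5.2, and the progressions $\{d,2d,\dots,nd\}$ for $d\in D$. Let $x$ lie in their union and let $d'$ be its largest divisor in $D$. Then $x/d'$ is at most $n$ and is free at $d'$. So the union has at most $nM_n(D)$ elements. □

**Limitations:** Theorem 4.1 is a worst-case, asymptotic statement about the definition of a chat. It does not describe the output of the Fourier test in [3]. Its extremal timelines are also necessarily very long. In Lemma 5.3, every $j$ coprime to $h$ is new, so $\sigma(Q/h)\ge\varphi(h)/h$. Hence a timeline has only $O(R\log\log h_0)$ $R$-periods with $h\le h_0$, for $h_0\ge16$. On realistic data the list is therefore not much longer than a constant times $R$.

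## 6. CONCLUSIONS AND FUTURE WORK

We determined how many short-meeting schedules one timeline can support, up to a power of $\log\log R$. The answer exceeds the count for separate chats by a factor of $\log R\cdot e^{-2\sqrt{\log\log R}}$, to that precision.

Three questions remain. We do not know the correct power of $\log\log R$. We do not know how the count behaves when $l/\tau$ lies between $1/(R\log^2R)$ and about $1/R$. It would also be useful to find the full trade-off between the number of periods and the number of meetings.

## APPENDIX

## A. PROOF OF THEOREM 5.1

Fix $D$ of size $n$. Put $L=\log\log n$ and $k=\lfloor\sqrt L\rfloor$. Let $Z(d)$ be the sum of $1/b$ over the integers $b\le n^k$ that are free at $d$. Let $\bar Z$ be the average of $Z(d)$ over $D$.

**LEMMA A.1.** $\bar Z\gg e^{2\sqrt L}L^{-12}$.

We first deduce the theorem. Fix $d$ and put $y=n^k$. An integer is free at $d$ exactly when it is divisible by none of the numbers $d'/\gcd(d,d')$ with $d'\in D$, $d'>d$. From each of these numbers that has a prime factor above $y$, select one such prime.

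Let $b\le y$ be free at $d$, and let $r$ be divisible by no prime up to $y$ and by no selected prime. Then $br$ is free. Indeed, a number $d'/\gcd(d,d')$ with a selected prime cannot divide $br$, and any other is coprime to $r$ and does not divide $b$. Different values of $b$ give disjoint sets of products. Hence

$$\sigma(d)\ge Z(d)\Big(1-\frac ny\Big)\prod_{p\le y}\Big(1-\frac1p\Big)\gg\frac{Z(d)}{k\log n}.$$

Summing over $d$ and applying Lemma A.1 proves Theorem 5.1. It remains to prove the lemma.

### A.1 Results about multipliers

**LEMMA A.2.** *Let $f\ge0$ satisfy $f(ab)\le f(b)$ for all positive integers $a,b$. Then for $x>1$,*

$$\sum_{b\le x}f(b)\le\frac{3x}{\log x}\sum_{b\le x}\frac{f(b)}b.$$

PROOF. Write $\log b=\sum_{a\mid b}\Lambda(a)$ and use Chebyshev's bound $\sum_{a\le v}\Lambda(a)\le2v$. This gives

$$\sum_{b\le x}f(b)\log b\le\sum_{b'\le x}f(b')\sum_{a\le x/b'}\Lambda(a)\le2x\sum_{b'\le x}\frac{f(b')}{b'}.$$

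Now add the inequality $\sum_{b\le x}f(b)\log(x/b)\le x\sum_{b\le x}f(b)/b$. □

For the rest of this appendix put

$$J=\lceil\sqrt L\log L\rceil,\qquad W=\lfloor L-10\sqrt L\log L\rfloor,\qquad z_j=\exp(e^{L-j}),\qquad z=z_J.$$

Primes of depth at most $J$ lie in $(z,n]$, and $\log z\ge e^{L/2}$. Let $\mathcal M$ be the set of products of $k$ distinct primes from $P_1\cup\dots\cup P_J$ with total depth at most $W$. Put $w=\sum_{m\in\mathcal M}1/m$, and draw $m\in\mathcal M$ with probability $1/(mw)$.

**LEMMA A.3.** *We have $w\ge e^{2\sqrt L}L^{-12}$, and $\Pr[a\mid m]\le L^k/a$ for every positive integer $a$.*

PROOF. There are $\binom Wk$ sequences of $k$ positive integers with sum at most $W$. The proportion with an entry above $J$ is at most

$$k\binom{W-J}{k}\Big/\binom Wk\le ke^{-Jk/L}=o(1).$$

By (2), $\sum_{p\in P_j}1/p=1+O(e^{-L/2})$ for $j\le J$. So the tuples of primes with a given sequence of depths have total reciprocal weight $1+o(1)$, of which $O(k^2/z)$ comes from tuples with a repetition. By Stirling's formula,

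$$w=\frac{1+o(1)}{k!}\binom Wk\gg\frac{(W-k)^k}{k!^2}\gg\frac{e^{2k}}{k}\Big(1-\frac{11\log L}{\sqrt L}\Big)^k\gg e^{2\sqrt L}L^{-23/2}.$$

This proves the first claim. For the second, $m/a$ is a product of at most $k$ primes from a set whose reciprocal sum is at most $J+1$. Hence $\Pr[a\mid m]\le(J+2)^k/(aw)\le L^k/a$. □

### A.2 Results about pivots

Write $B(u,r)$ for the closed ball of radius $r$ about $u$.

**LEMMA A.4.** *Let $(V,\Delta)$ be a metric space with $n$ points, let $K>0$, and let $t$ be a positive integer. There is a map $c:V\to V$ with $\Delta(v,c(v))\le2tK$ for all $v$, and*

$$\frac1n\sum_{u\in V}\log|c(B(u,K))|\le\frac{\log n}{t}.$$

PROOF. Order $V$ uniformly at random, and choose $r$ uniformly from $\{0,\dots,t-1\}$. Let $c(v)$ be the first point of $B(v,(2r+1)K)$. If $v\in B(u,K)$, then

$$B(u,2rK)\subseteq B(v,(2r+1)K)\subseteq B(u,(2r+2)K).$$

So $c(v)$ lies in the outer ball and comes no later than the first point of the inner ball. Let these two balls have $s_{r+1}$ and $s_r$ points. Given $r$, the expected number of such points is $1+(s_{r+1}-s_r)/(s_r+1)\le s_{r+1}/s_r$. By Jensen's inequality,

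$$\mathbb E\log|c(B(u,K))|\le\frac1t\sum_{r=0}^{t-1}\log\frac{s_{r+1}}{s_r}\le\frac{\log n}t.$$

Average over $u$ and fix an outcome that is no worse than the mean. □

We apply this to $D$, where $\Delta(d,d')$ is the number of primes whose exponents in $d$ and $d'$ differ. The next lemma says that the numerator of $d'/d$ can usually be found in a short list that depends only on $d'$.

**LEMMA A.5.** *Let $1\le K\le e^{2L}$. There are a set $D_K\subseteq D$ of size $(1-o(1))n$, sets of primes $F_K(d)$ for $d\in D_K$, and sets of integers $\mathcal A_K(d')\subseteq(z,n^k]$ for $d'\in D$, with these properties.*

1. *$\sum_{p\in F_K(d)}1/p\le z^{-1/3}$.*
2. *$|\mathcal A_K(d')|\le(L^2K)^ke^W$.*
3. *Let $d\in D_K$ and $d'\in D$ satisfy $\Delta(d,d')\le K$, and let $a>1$ be the numerator of $d'/d$ in lowest terms. If $a$ divides an element of $\mathcal M$ with no prime factor in $F_K(d)$, then $a\in\mathcal A_K(d')$.*

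PROOF. For each $j\le J$, apply Lemma A.4 with $t_j=\lceil Le^j\rceil$ to get a map $c_j$. Let $D_K$ consist of those $d$ with $|c_j(B(d,K))|\le z_j^{1/2}$ for every $j\le J$. Since $\log z_j=e^{-j}\log n$, Markov's inequality shows that we exclude a proportion at most $2J/L=o(1)$.

Let $F_K(d)$ contain, for each $j\le J$, the primes of $P_j$ at which $d$ differs from some point of $c_j(B(d,K))$. Each such point is within distance $(2t_j+1)K$ of $d$. So

$$\sum_{p\in F_K(d)}\frac1p\le\sum_{j\le J}(2t_j+1)Kz_j^{-1/2}\le e^{4L}z^{-1/2}\le z^{-1/3}.$$

Let $S_j(d')$ be the set of primes of $P_j$ at which $d'$ differs from $c_j(d')$. Then $|S_j(d')|\le4LKe^j$. Let $\mathcal A_K(d')$ consist of the products of between $1$ and $k$ distinct primes from $\bigcup_jS_j(d')$ with depth at most $W$. There are at most $(J+1)^k\le(L/4)^k$ sequences of depths, and each gives at most $(4LK)^ke^W$ products. This proves property 2.

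For property 3, let $p\in P_j$ divide $a$. Then $d$ and $d'$ differ at $p$. Since $p\notin F_K(d)$, the numbers $d$ and $c_j(d')$ agree at $p$. Hence $p\in S_j(d')$. As $a$ divides an element of $\mathcal M$, it is squarefree, has at most $k$ prime factors and has depth at most $W$. □

### A.3 Proof of Lemma A.1

Choose $d\in D$ uniformly, independently of $m$. Since $m\le n^k$, the probability that $m$ is free at $d$ is at most $\bar Z/w$.

Apply Lemma A.5 with $K_1=L^2$ and with $K_2=e^{2L}$. Call $(d,m)$ *typical* if, for both values of $K$, we have $d\in D_K$ and $m$ has no prime factor in $F_K(d)$. By Lemma A.3, the pair fails to be typical with probability at most $o(1)+2L^kz^{-1/3}=o(1)$.

Suppose that the pair is typical and $m$ is not free at $d$. Let $d'>d$ be the *largest* element of $D$ dividing $dm$, and write $d'/d=a/b$ in lowest terms. Then $b<a$ and $a\mid m$. By the choice of $d'$, the integer $dm/d'=b\,(m/a)$ is free at $d'$. Therefore $b$ is free at $d'$.

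The triple $(d',a,b)$ determines $d$. By Lemma A.3, a given triple occurs with probability at most $L^k/(na)$. We sum this bound in two cases.

*Case 1: $\Delta(d,d')\le K_1$.* Here $a\in\mathcal A_{K_1}(d')$. Apply Lemma A.2 to the indicator of the integers free at $d'$. For given $d'$ and $a$, the number of possible $b$ is at most

$$3aZ(d')/\log a\le3aZ(d')e^{J-L}.$$

This case therefore has probability at most

$$3\bar Z\,L^{5k}e^{W+J-L}\le\bar Ze^{-2\sqrt L}.$$

*Case 2: $\Delta(d,d')>K_1$.* Since $b<a\le n^k$, we have $\Delta(d,d')\le k+k\log_2n\le K_2$. So $a\in\mathcal A_{K_2}(d')$. Also $b$ has more than $L^2-k\ge L^2/2$ distinct prime factors, and hence at least $2^{L^2/2}$ divisors. The divisor counts of the integers up to $a$ sum to at most $a(1+\log a)\le ae^{2L}$. So at most $ae^{2L}2^{-L^2/2}$ values of $b$ are possible. This case has probability at most

$$L^k(L^2e^{2L})^ke^{W+2L}\,2^{-L^2/2}=e^{O(L^{3/2})}\,2^{-L^2/2}=o(1).$$

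Adding all the probabilities gives $1\le\bar Z/w+\bar Ze^{-2\sqrt L}+o(1)$. The lower bound on $w$ in Lemma A.3 finishes the proof. □

## B. PROOF OF THEOREM 5.2

In this appendix $L$ is a large integer, and we put

$$J=L-\lceil4\log L\rceil,\qquad x_j=e^{L-j},\qquad A_j=\lceil L^9e^j\rceil\quad(1\le j\le J).$$

Thus $x_j\ge L^4$. Let $U$ be the set of squarefree integers with exactly $A_j$ prime factors in $P_j$ for each $j\le J$, and no other prime factors. Every $u\in U$ satisfies $\log u\le6L^{10}e^L$. For real $t$, define

$$D_t=\{u\in U:\ t-\tfrac12<\log u\le t\}.$$

**LEMMA B.1.** *For every integer $X\ge\exp(e^L)$, some nonempty $D_t$ satisfies $M_X(D_t)\ll L^4e^{2\sqrt L-L}\,|D_t|$.*

To deduce the theorem, let $L$ be the largest integer with $12L^{10}e^L\le\log n$. Then $|U|\le\sqrt n$, $L\le\log\log n$ and $e^{-L}\ll L^{10}/\log n$. For the statement about $M_n$, take $X=n$. For the statement about $M$, take $X$ to be a large common multiple of $U$, so that $M_X(D_t)=M(D_t)$.

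Multiply the resulting set $D_t$ by each of $\lceil n/|D_t|\rceil$ distinct primes, all larger than $\max U$ and within a factor $6/5$ of each other. These copies are disjoint. Since $\frac65e^{1/2}<2$, they lie in an interval $[N,2N]$. Remove elements from the last copy until exactly $n$ remain in total.

Dilation preserves freeness, and enlarging a set can only destroy freeness. The last copy contributes at most $\sqrt n$. So the value of $M$, or of $M_n$, is $O(nG(n)L^{14})+\sqrt n$. This proves Theorem 5.2.

### B.1 Exchanging primes

A *sample* from $P_j$ is a prime $q\in P_j$ drawn with probability proportional to $1/q$. The error term in (2) is $O(e^{-cL^2})$ throughout our range. So every interval $I$ of length $|I|\ge e^{-L}$ satisfies

$$\Pr[\log q\in I]\le\frac{2|I|}{x_j},\qquad\text{and}\qquad\Pr[\log q\in I]\ge\frac{|I|}{3x_j}\ \text{ if }I\subseteq(x_j,ex_j]. \tag{3}$$

For $j\le J$, call $p\in P_j$ *inner* if $\log p$ is more than $x_j/L$ away from both $x_j$ and $ex_j$. The inner primes of $P_j$ have reciprocal sum $1+O(1/L)$.

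**LEMMA B.2.** *Let $s\in\{1,\dots,L\}$, and let $m$ be a squarefree product of inner primes with depth at least $L+s$. Draw $u\in U$ with probability proportional to $1/u$. With probability at least $1-e^{-L}$, some $u'\in U$ divides $um$ and satisfies $0<\log(u'/u)\le e^{-s}$.*

PROOF. *Choosing the primes to insert.* Choose at most $2L$ prime factors of $m$ with total depth at least $L+s$, and list them by nondecreasing depth $j_1\le j_2\le\cdots$. Find an index $i$ that maximizes $j_i+\sum_{h\ge i}j_h$, and delete the primes before it. Rename the remaining primes $p_1,\dots,p_k$ and their depths $j_1\le\dots\le j_k$. Then $k\le2L$, and maximality gives

$$j_1+\sum_{h=1}^kj_h\ge L+s,\qquad\sum_{h<i}j_h\ge j_i-j_1\quad(1\le i\le k). \tag{4}$$

*One trial.* Put $\varepsilon=e^{-s}$. For each $i$, draw a list of $r_i=\lceil6L^3e^{j_i}\rceil$ samples from $P_{j_i}$, all independently. Let $Y$ count the ways to choose one entry $q_i$ from each list so that

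$$|\log q_i-\log p_i|\le\frac{x_{j_i}}{4L^2}\quad(2\le i\le k),\qquad 0<\sum_{i=1}^k\log\frac{p_i}{q_i}\le\varepsilon. \tag{5}$$

For $i\ge2$, let $\pi_i$ be the probability that a sample meets the first condition. By (3), $\pi_i\ge1/(6L^2)$. Put $\pi_1=1$ and $\nu_i=r_i\pi_i$, so that $\nu_i\ge Le^{j_i}$ for every $i$.

Suppose that $q_2,\dots,q_k$ meet the first condition. The second then confines $\log q_1$ to an interval of length $\varepsilon$. This interval lies within distance $x_{j_1}/(2L)+1\le x_{j_1}/L$ of $\log p_1$. Since $p_1$ is inner, the lower bound in (3) applies. With (4), we get

$$\mu:=\mathbb EY\ge\frac{\varepsilon}{3x_{j_1}}\prod_{i=1}^k\nu_i\ge1. \tag{6}$$

To bound the second moment, condition on the values of one choice that satisfies (5). Consider the choices that use different entries in exactly the lists indexed by a nonempty set $S$, and let $i=\min S$. These entries are independent of the conditioning. Expose those with index in $S\setminus\{i\}$ first, and then apply the upper bound in (3) to $q_i$. The expected number of these choices that satisfy (5) is at most

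$$\frac{2\varepsilon}{\pi_ix_{j_i}}\prod_{h\in S}\nu_h\ \le\ 36L^2\mu\,e^{j_i-j_1}\prod_{h\notin S}\nu_h^{-1},$$

where we used (6). By (4), the sum over all $S$ with minimum $i$ is at most

$$36L^2\mu\,e^{j_i-j_1}\prod_{h<i}\nu_h^{-1}\prod_{h>i}(1+\nu_h^{-1})\ \le\ 36e^2L^2\mu\,L^{-(i-1)}.$$

Summing over $i$ gives $\mathbb EY^2\le\mu(1+O(L^2\mu))\ll L^2\mu^2$. By Cauchy–Schwarz, $\Pr[Y>0]\gg L^{-2}$.

*Many trials.* Now draw $A_j$ independent samples from each $P_j$. A trial needs at most $14L^4e^j$ samples from $P_j$, so we can run $L^4$ independent trials. They all fail with probability at most $e^{-c'L^2}$, for an absolute $c'>0$.

There are at most $e^{2L}$ samples, and each takes any given value with probability at most $2e^{-L^4}$. So, except with probability $e^{-L^3}$, they are distinct and avoid $p_1,\dots,p_k$. Conditioned on distinctness, their product has the distribution of $u$.

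Hence, with probability at least $1-e^{-L}$, the integer $u$ is coprime to $p_1\cdots p_k$ and has distinct prime factors $q_i\in P_{j_i}$ satisfying (5). Then $u'=u\prod_ip_i/q_i$ has the required properties. □

### B.2 Proof of Lemma B.1

Choose three independent random variables:

- $u\in U$, with probability proportional to $1/u$;
- $\xi\in(0,\frac12)$, with density proportional to $e^{-\xi}$;
- $b$, uniform in $\{1,\dots,X\}$.

Substituting $t=\log u+\xi$ in the term belonging to each $u$ gives

$$\frac{\int e^{-t}M_X(D_t)\,dt}{\int e^{-t}|D_t|\,dt}=\Pr\big[b\text{ is free at }u\text{ in }D_{\log u+\xi}\big]. \tag{7}$$

It suffices to show that this probability is $O(L^4e^{2\sqrt L-L})$.

Let $s=\lceil\log(1/\xi)\rceil$. Then $s\ge1$, $e^{-s}\le\xi$, and $\Pr[s=i]\ll e^{-i}$. The event $s>L$ contributes $O(e^{-L})$.

Fix $\xi$ with $s\le L$. Let $m(b)$ be the product of the inner primes dividing $b$, and let $H(b)$ be its depth. If $H(b)\ge L+s$, apply Lemma B.2 to $m(b)$. The integer $u'$ that it provides lies in $D_{\log u+\xi}$, exceeds $u$ and divides $ub$. So such a $b$ is free with probability at most $e^{-L}$.

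It remains to bound the probability that $H(b)<L+s$, for which we use Rankin's trick. Put $\lambda=L^{-1/2}$ and $f(b)=e^{-\lambda H(b)}$. This function is multiplicative, has $f(p^i)=f(p)$, and satisfies the hypothesis of Lemma A.2. Therefore

$$\mathbb Ef(b)\le\frac3{\log X}\prod_{p\le X}\Big(1+\frac{f(p)}{p-1}\Big)\ll\exp\Big(-\sum_{p\le X}\frac{1-f(p)}p\Big).$$

All inner primes are at most $X$, so the last sum equals

$$\sum_{j\le J}(1-e^{-\lambda j})\big(1+O(1/L)\big)\ \ge\ J-\frac1\lambda-O(1).$$

By Markov's inequality,

$$\Pr[H(b)<L+s]\le e^{\lambda(L+s)}\,\mathbb Ef(b)\ll L^4e^{2\sqrt L-L}\,e^{\lambda s}.$$

Finally, $\mathbb Ee^{\lambda s}=O(1)$. Averaging over $\xi$ bounds (7) as required. □
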